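# Causal Models for Growing Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bravo-Hermsdorff, Gunderson and Sadeghi showed that 96 causal DAGs with finite ancestral sets on the pairs of nodes of a growing network are invariant to node deletion, and that they fall into 21 transitively closed classes. We extend their classification from pairs to $k$-sets of nodes, for every $k$. We give an exact formula for the number $N_k$ of deletion-invariant causal DAGs, with $N_2=96$ and $N_3=10{,}234{,}101{,}760$, and determine its asymptotics up to a factor $1+o(1)$. The number of transitively closed classes lies between $N_k^{0.176}$ and $N_k^{1/2+o(1)}$ for large $k$, which determines its logarithm up to a constant factor. The same bounds hold for the DAGs invariant to node marginalization, although for every $k\ge3$ these form a strictly larger family. The underlying acyclicity criterion also covers node attributes, directed edges and hyperedges of mixed sizes.

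## 1 Causality and Hypergraphs

Many interactions involve more than two individuals: a paper has several authors, and a contract has several parties. When the individuals arrive over time, such data form a growing hypergraph. A causal model for it must say which interactions can influence which others.

For ordinary networks, Bravo-Hermsdorff, Gunderson and Sadeghi [2025], hereafter BGS, proposed that this causal structure should be unchanged when a node is removed. Their Theorems 1 and 2 list the 96 structures invariant to deletion and the 21 that are also invariant to marginalization. The count of 96 rests on the fact that, among seven types of causal arrows, only one pair can create a cycle. BGS observe that triples already have 37 types and that their procedure becomes unwieldy. We are not aware of an enumeration for any $k\ge3$.

We treat all $k$ together. Theorem 1 identifies the obstructions to acyclicity, and Theorem 2 uses them to count the deletion-invariant structures exactly and asymptotically. Theorem 3 shows that invariance to marginalization removes asymptotically at least half of the binary choices available to the modeler, but leaves a constant fraction. It also shows that the equivalence between this invariance and transitivity is special to pairs.

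Some ingredients come from other fields. The types of arrows between pairs are the interval relations of Allen [1983], extended to longer tuples by Ligozat [1991]. The maximal acyclic interval relations appear in Drakengren and Jonsson [1997]. The invariant *linear* orders on $k$-sets were classified by Leeb (see Reiher et al. [2022]). Removing monotone coordinates one at a time is a standard technique in termination analysis [Ben-Amram, 2010].

**Outline.** Section 2 sets up the framework and states the classification. Section 3 applies it to data with several kinds of variables, and Section 4 discusses what remains open. The proofs of the theorems are in the appendices.

## 2 The Framework

### 2.1 The Growing Hypergraph and Its Meta-DAG

Fix $k\ge2$ and write $[k]=\{1,\dots,k\}$. The ***nodes*** are the positive integers, in order of arrival. There is one random variable for each $k$-set of nodes $x=(x_1<\dots<x_k)$. A ***meta-graph*** is a set of arrows $x\to y$ between distinct $k$-sets, and a ***meta-DAG*** is a meta-graph without directed cycles. It has ***finite ancestral sets*** if each variable has finitely many ancestors.

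To ***delete*** a node $v$, remove all $k$-sets containing it and relabel the other nodes in order. To ***marginalize*** $v$, first add $x\to z$ whenever $v\notin x\cup z$ and some directed path from $x$ to $z$ has $v$ in all its interior vertices, and then delete $v$. As in BGS, bidirected arrows are not recorded. A meta-graph is ***invariant*** to one of these operations if the operation returns the same meta-graph for every $v$.

### 2.2 Types of Causal Arrows

Read $x\cup y$ in increasing order, writing $\mathsf X$ for a node only in $x$, $\mathsf Y$ for a node only in $y$, and $\mathsf B$ for a node in both. The resulting word is the ***type*** of $(x,y)$. The seven types of BGS are:

| Hub | Path | Old | New | Far | Mid | Near |
|---|---|---|---|---|---|---|
| $\mathsf{BXY}$ | $\mathsf{XBY}$ | $\mathsf{XYB}$ | $\mathsf{YXB}$ | $\mathsf{XXYY}$ | $\mathsf{XYXY}$ | $\mathsf{YXXY}$ |

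Deleting a node outside $x\cup y$ preserves the type. Repeated deletions reduce $(x,y)$ to the unique pair of that type whose union is an initial segment of the nodes. Hence a meta-graph is deletion-invariant exactly when it contains all or none of the arrows of each type. We identify it with its set $S$ of types. The identity type $\mathsf B^k$ is never in $S$.

Types between an $a$-set and a $b$-set are counted by the Delannoy numbers,
$$D(a,b)=D(a-1,b)+D(a,b-1)+D(a-1,b-1),\qquad D(a,0)=D(0,b)=1.$$
Put
$$D_k=D(k,k),\qquad h_k=\tfrac12(D_k-1),\qquad \lambda=3+2\sqrt2 .$$
It is classical that $D_k\sim C\lambda^k/\sqrt k$ for a constant $C>0$ [Banderier and Schwer, 2005].

The ***sign vector*** $s(\tau)\in\{-1,0,1\}^k$ of the type $\tau$ of $(x,y)$ has entries $s_i=\operatorname{sign}(y_i-x_i)$. Unless $s_i=s_{i+1}\ne0$, we have $\max(x_i,y_i)<\min(x_{i+1},y_{i+1})$, so the word splits at that point into two independent parts. The number of types with sign vector $s$ is therefore
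$$\mu(s)=\prod \sigma_\ell\ \ge 1. \tag{1}$$
The product is over the maximal runs of equal nonzero entries of $s$, and $\ell$ is the length of the run. Here $\sigma_\ell$ counts the types of $\ell$-sets with all signs positive. These are the little Schröder numbers $1,3,11,45,\dots$.

### 2.3 Invariance to Node Deletion

Along a directed cycle, any coordinate that increases must also decrease. Accordingly, call a nonempty set of types ***balanced*** if each $s_i$ either vanishes on the whole set or takes both values $+1$ and $-1$ on it.

A ***signed lexicographic order*** is given by an ordering $i_1,\dots,i_k$ of $[k]$ and signs $\varepsilon_1,\dots,\varepsilon_k$. It compares $k$-sets lexicographically by $(\varepsilon_1x_{i_1},\dots,\varepsilon_kx_{i_k})$. We regard it as a set of types. It contains exactly one of each non-identity type and its reverse, so it has $h_k$ elements. Call it ***chronological*** if $(i_1,\varepsilon_1)=(k,+1)$.

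**Theorem 1** (***Obstructions to acyclicity***)**.** For a set $S$ of non-identity types, the following are equivalent:

- (a) $S$ is a meta-DAG.
- (b) $S$ has no directed cycle of length at most $2k$.
- (c) $S$ has no balanced subset of size at most $k+1$.
- (d) $S$ is contained in a signed lexicographic order.

The deletion-invariant meta-DAGs with finite ancestral sets are exactly the subsets of the $(k-1)!\,2^{k-1}$ chronological orders.

The equivalence of (a) and (d) can also be deduced from Leeb's Ramsey theorem. Our proof is direct, and it supplies the short cycles in (b).

The bound in (c) is sharp. Take $k+1$ types whose sign vectors are the $k$ unit vectors and $(-1,\dots,-1)$. They form a balanced set with no balanced proper subset.

Let $N_k$ be the number of deletion-invariant meta-DAGs with finite ancestral sets. The chronological orders overlap, so we count by inclusion–exclusion over monotone coordinates, much as Robinson [1973] counts DAGs through their sources.

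For disjoint $I,J\subseteq[k]$ and $\eta\in\{-1,0,1\}^J$, let $t(I,\eta)$ be the sum of $\mu(s)$ over all $s$ that vanish on $I$, satisfy $s_j\in\{0,\eta_j\}$ for $j\in J$, and do not vanish identically on $J$. Write $|\eta|$ for the number of nonzero entries of $\eta$. Set $A([k])=1$ and, for $I\ne[k]$,
$$A(I)=\sum_{\emptyset\ne J\subseteq[k]\setminus I}A(I\cup J)\sum_{\eta\in\{-1,0,1\}^J}(-1)^{|\eta|+1}\,2^{t(I,\eta)}. \tag{2}$$

**Theorem 2** (***Number of deletion-invariant meta-DAGs***)**.** For every $k\ge2$,
$$N_k=2^{(D_k-D_{k-1})/2}\,A(\{k\}).$$
As $k\to\infty$,
$$N_k=\big(\kappa+o(1)\big)\,(k-1)!\;2^{\,k-1+h_k},\qquad \kappa=0.46304\ldots$$

Evaluating (2) takes $2^{O(k)}$ operations, which is polynomial in the number of digits of $N_k$. The first row below is Theorem 1 of BGS.

| $k$ | available types | maximal meta-DAGs | $N_k$ |
|---|---|---|---|
| 2 | 7 | 2 | $3\cdot2^5=96$ |
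| 3 | 37 | 8 | $305\cdot2^{25}=10{,}234{,}101{,}760$ |
| 4 | 191 | 48 | $57{,}935{,}044{,}863\cdot2^{129}$ |

### 2.4 Invariance to Node Marginalization

BGS place two meta-DAGs in the same class when they have the same ***closure***, the smallest transitive set of types containing them. A chronological order containing $S$ also contains its closure. So the number of classes is the number $T_k$ of transitive meta-DAGs among those counted by $N_k$.

Let $M_k$ be the number of meta-DAGs counted by $N_k$ that are invariant to marginalization. Transitivity implies this invariance, so $T_k\le M_k$. For pairs, BGS found $T_2=M_2=21$.

For $k\ge3$ the two properties differ. Consider
$$S=\{\text{Shift},\text{Far}\},\qquad \text{Shift}=\mathsf X\mathsf B^{k-1}\mathsf Y,\qquad \text{Far}=\mathsf X^k\mathsf Y^k .$$
Both types increase every coordinate, so the endpoints of any path that uses Far have type Far. Along a path of Shift arrows, a new node enters in position $k$ and moves down one position at each step. Such a path needs $k+1$ steps to gain and then lose a node, and its endpoints then also have type Far. Thus $S$ is invariant to marginalization. It is not transitive, because two Shift arrows compose to $\mathsf X^2\mathsf B^{k-2}\mathsf Y^2\notin S$.

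Nevertheless, the two families obey the same bounds.

**Theorem 3** (***Number of closed classes***)**.** For every $k\ge3$,
$$2^{\,3D(k-1,k-3)}\le T_k<M_k .$$
As $k\to\infty$, with $c=102-72\sqrt2=0.1766\ldots$,
$$N_k^{\,c-o(1)}\le T_k<M_k\le N_k^{\,1/2+o(1)} .$$
In particular, $\log T_k$ and $\log M_k$ are both $\Theta(\lambda^k/\sqrt k)$.

## 3 Some Applications

### 3.1 Several Kinds of Variables

Suppose there are finitely many ***kinds*** of variables, and kind $a$ has one variable $(a,x)$ for each $k_a$-set $x$, where $k_a\ge1$. A type now consists of a parent kind, a child kind and a word. As in Section 2.2, the deletion-invariant meta-graphs are the sets of non-identity types.

A set $U$ of types defines a digraph on the kinds it mentions. Call $U$ ***strong*** if it is nonempty and this digraph is strongly connected. A ***clock*** for $U$ is a sign $\varepsilon$ together with an index $c(a)\in[k_a]$ for each of these kinds, such that
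$$\varepsilon\,\big(y_{c(b)}-x_{c(a)}\big)\ge0\qquad\text{for every arrow }(a,x)\to(b,y)\text{ of }U,$$
with strict inequality for at least one type. Clocks are a two-sided version of the thread preservers of Ben-Amram [2010].

**Theorem 4** (***Acyclicity with several kinds of variables***)**.** A set of non-identity types is a meta-DAG if and only if each of its strong subsets has a clock. This can be decided in polynomial time from the list of types. The ancestral sets are finite if and only if no word ends in $\mathsf X$.

### 3.2 Attributes and Directions

When no word ends in $\mathsf X$, an arrow whose word ends in $\mathsf Y$ lies on no cycle. Such types can be chosen freely, and only words ending in $\mathsf B$ need attention. Both counts below assume finite ancestral sets.

**Networks with a node attribute.** The kinds have sizes 1 and 2, and there are $1+3+1+5=10$ free types. The others are Old, New, and the two arrows between a pair and the attribute of its later node. Each of these two opposite pairs allows three choices. This gives $9\cdot2^{10}=9216$ meta-DAGs.

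**Directed networks.** There are two kinds of size 2, one for each direction of an edge, and 20 free types. Any other type is described by its kinds and the sign $s_1$, which may be zero only between different kinds.

If these other types do not connect the kinds in both directions, there are $15\cdot3^2=135$ choices. If they do, a clock must use the first coordinate of both kinds. All nonzero signs must then agree, and the sign zero cannot occur in both directions, which leaves $2\cdot2^2\cdot5=40$ choices. This gives $175\cdot2^{20}=183{,}500{,}800$ meta-DAGs.

## 4 Discussion

For every $k$, a deletion-invariant causal structure with finite ancestral sets is specified by choosing a chronological order and then any subset of its types. Invariance to marginalization is far more restrictive, but it still leaves doubly exponentially many structures. A catalogue like the 21 classes of BGS is therefore out of reach for large $k$.

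Our results leave two gaps. We have not found an exact formula for $T_k$, nor shown that $\log T_k/\log N_k$ converges. We also do not know the best cycle length in Theorem 1(b), which lies between $k+1$ and $2k$.

## Appendix A. Proof of Theorem 1 *(Obstructions to acyclicity)*

Types depend only on relative order, and any finite set of reals can be relabeled in order by positive integers. So we may look for cycles among sets of rationals. Over $\mathbb Q$, any two pairs of the same type are related by an order automorphism. If one of them is joined by a walk with a given sequence of types, so is the other.

### A.1 How far a walk can move a coordinate

For use in Appendix D, we allow the parent $x$ and the child $y$ of a type $\tau$ to have different sizes $p$ and $q$. Append a common point $x_{p+1}=y_{q+1}$ above all the others, and define
$$f_\tau:[q+1]\to[p+1],\qquad f_\tau(i)=\min\{j:x_j\ge y_i\}.$$
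This map is nondecreasing and sends $q+1$ to $p+1$. When $p=q$ and $i\le p$, we have $f_\tau(i)>i$ exactly when $s_i(\tau)=+1$. For a sequence $w=\tau_1\cdots\tau_m$ with matching sizes, put $f_w=f_{\tau_1}\circ\dots\circ f_{\tau_m}$. The empty sequence gives the identity.

**Lemma.** From any rational $x$ there is a walk with type sequence $w$ whose endpoint $z$ satisfies $z_i>x_j$ whenever $j<f_w(i)$.

*Proof.* Keep the appended point fixed. Choose $\delta>0$ so that $m\delta$ is smaller than every gap in $x$, including the gap to the appended point. At each step, place every new point less than $\delta$ below the next point of its parent, in the order prescribed by the type. This is possible because $\mathbb Q$ is dense.

A step $u\to u'$ of type $\tau$ then satisfies $u'_i>u_{f_\tau(i)}-\delta$ for all $i$. Hence $z_i\ge x_{f_w(i)}-m\delta$, which exceeds $x_j$ for $j<f_w(i)$. ∎

### A.2 A balanced set has a short cycle

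Let $U$ be a balanced set of non-identity types. Let $F$ be the set of coordinates whose sign vanishes on all of $U$. Call the maximal intervals of $[k]\setminus F$ *blocks*. There is at least one block. For each block $\{p,\dots,q\}$ and each $\tau\in U$, the map $f_\tau$ fixes $q+1$ and sends $\{p,\dots,q+1\}$ into itself.

Start with the empty sequence $w$ and treat the blocks in turn. While $f_w(p)\le q$, choose $\tau\in U$ with positive sign at coordinate $f_w(p)$, and replace $w$ by $\tau w$. This strictly increases $f_w(p)$. After at most $q-p+1$ steps we have $f_w(p)=q+1$, and later steps preserve this equality. The final sequence has length between 1 and $k$.

The lemma now gives a walk of length at most $k$ from some $x$ to some $z$ such that $z$ agrees with $x$ on $F$, and $z_p>x_q$ for every block. These conditions determine the type of $(x,z)$.

Reversing the order of $\mathbb Q$ and using the negative signs gives a walk of length at most $k$ from some $x'$ to some $z'$ such that $z'$ agrees with $x'$ on $F$, and $z'_q<x'_p$ for every block. The pair $(x',z')$ has the same type as $(z,x)$. So there is a walk of length at most $k$ from $z$ back to $x$, and $U$ has a cycle of length at most $2k$.

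### A.3 The equivalences

The implications (d)⇒(a)⇒(b) are immediate, and A.2 proves (b)⇒(c).

For (c)⇒(d), we first show that $S$ has no balanced subset of any size. Suppose $U\subseteq S$ is balanced. For $\tau\in U$, define $v_\tau\in\mathbb R^k$ by
$$(v_\tau)_i=\frac{s_i(\tau)}{|\{\rho\in U:s_i(\rho)=s_i(\tau)\}|}.$$
These vectors sum to zero. By Carathéodory's theorem, zero is a convex combination, with positive coefficients, of at most $k+1$ of them. The corresponding types form a balanced set, contradicting (c).

Consequently, every nonempty $U\subseteq S$ has a coordinate $i$ and a sign $\varepsilon$ such that $\varepsilon s_i$ is nonnegative on $U$ and not identically zero. Start with $U=S$, record $(i,\varepsilon)$, keep only the types with $s_i=0$, and repeat until none remain. No coordinate is recorded twice. Completing the list arbitrarily gives a signed lexicographic order containing $S$.

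Finally, if some type in $S$ has $x_k>y_k$, then $x_k$ can be increased freely, so $y$ has infinitely many parents. Otherwise every ancestor of $y$ is a subset of $[y_k]$. Thus ancestral sets are finite exactly when $s_k\ge0$ on $S$. In that case we can begin the list with $(k,+1)$, which makes the order chronological. ∎

## Appendix B. Proof of Theorem 2 *(Number of deletion-invariant meta-DAGs)*

### B.1 The exact formula

Let $\mathcal A(I)$ be the family of acyclic sets of types whose sign vectors all vanish on $I$. We show that $|\mathcal A(I)|$ satisfies (2). Clearly $\mathcal A([k])=\{\emptyset\}$.

Let $I\ne[k]$ and $S\in\mathcal A(I)$. Call $j\notin I$ *monotone* if $s_j$ does not take both values $\pm1$ on $S$. Since $S$ is empty or unbalanced, at least one $j$ is monotone.

Let $\chi_{j,e}(S)$ be the indicator that $s_j\in\{0,e\}$ throughout $S$. The indicator that $j$ is monotone is $\chi_{j,1}+\chi_{j,-1}-\chi_{j,0}$. Inclusion–exclusion gives
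$$1=\sum_{\emptyset\ne J\subseteq[k]\setminus I}(-1)^{|J|+1}\prod_{j\in J}(\chi_{j,1}+\chi_{j,-1}-\chi_{j,0})
=\sum_{J}\sum_{\eta\in\{-1,0,1\}^J}(-1)^{|\eta|+1}\prod_{j\in J}\chi_{j,\eta_j}. \tag{3}$$

Fix $J$ and $\eta$. Consider any set of types whose signs vanish on $I$ and for which the last product equals 1. Each coordinate in $J$ is monotone along its arrows, and so is constant on every cycle. The set is therefore acyclic exactly when its types with signs vanishing on $J$ form an acyclic set. The other $t(I,\eta)$ permitted types can be chosen freely.

So the product equals 1 for exactly $2^{t(I,\eta)}|\mathcal A(I\cup J)|$ members of $\mathcal A(I)$. Summing (3) over $\mathcal A(I)$ proves that $|\mathcal A(I)|=A(I)$.

There are $D_{k-1}$ types with $s_k=0$, including the identity, and hence $(D_k-D_{k-1})/2$ with $s_k=+1$. When $s_k\ge0$ on $S$, the latter lie on no cycle. This proves the formula for $N_k$.

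For $k=2$, (2) gives $A(\{2\})=2+2-1=3$. For $k=3$,
$$A(\{3\})=2\cdot3\,(2^6-1)-(2^6+2^4-8+1)=305 .$$
For $k=4$, we have $A(\{1,4\})=A(\{3,4\})=305$ and $A(\{2,4\})=65$, and
$$\begin{aligned}
A(\{4\})={}&2\cdot305\,(2^{26}-1)+65\,(2^{28}-1)\\
&-2\cdot3\,(2^{26}+2^{14}-79)-3\,(2^{24}+2^{18}-127)\\
&+(2^{22}+2^{13}+2^8-192+12-1)\;=\;57{,}935{,}044{,}863 .
\end{aligned}$$

### B.2 The asymptotics

Choose a chronological order $L$ uniformly, and then a subset $S\subseteq L$ uniformly. Let $\nu(S)$ be the number of chronological orders containing $S$. By Theorem 1 and double counting,
$$\rho_k:=\frac{N_k}{(k-1)!\,2^{k-1+h_k}}=\mathbb E\Big[\frac1{\nu(S)}\Big].$$
Fix $m\ge1$ and let $k>m$. Let $\nu_m$ count only those orders containing $S$ whose first $k-m$ signed coordinates agree with those of $L$.

Suppose $\nu(S)\ne\nu_m$. Then some chronological $L'\supseteq S$ first departs from $L$ when $j>m$ coordinates remain, by using $(i',\varepsilon')$ in place of $(i,\varepsilon)$. At least $3^{j-2}$ sign vectors are supported on these $j$ coordinates and have $s_i=\varepsilon$ and $s_{i'}=-\varepsilon'$. By (1), each is the sign vector of some type. These types lie in $L\setminus L'$, so $S$ omits them all. A union bound over $j$ and $(i',\varepsilon')$ gives
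$$\Pr\big(\nu(S)\ne\nu_m\big)\le\delta_m:=\sum_{j>m}2j\,2^{-3^{j-2}} .$$

Let $Q$ be the set of the last $m$ coordinates of $L$. It is a uniform $m$-subset of $[k-1]$, so with probability $1-O(m^2/k)$ it contains no two consecutive integers. In that case $\mu(s)=1$ for every $s$ supported on $Q$, and we may identify these sign vectors with their types. Then $\nu_m$ is the number of signed lexicographic orders of $Q$ containing the members of $S$ supported on $Q$.

Let $b_m$ be the number of sets of nonzero vectors in $\{-1,0,1\}^m$ that are contained in some signed lexicographic order. Signed permutations act transitively on these orders. So, for every such $L$, the same double count gives
$$\mathbb E\Big[\frac1{\nu_m}\,\Big|\,L\Big]=\kappa_m:=\frac{b_m}{m!\,2^m\,2^{(3^m-1)/2}} .$$
Hence $\limsup_k|\rho_k-\kappa_m|\le\delta_m$ for every $m$. Since $\delta_m\to0$, the sequence $\rho_k$ converges to a limit $\kappa$, and $|\kappa-\kappa_m|\le\delta_m$.

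By Theorem 1, $b_m=A([k]\setminus Q)$ for $Q$ as above. So (2) becomes
$$b_m=\sum_{j=1}^m\binom mj b_{m-j}\sum_{u=0}^j(-1)^{u+1}\binom ju2^{\,u+(2^u-1)3^{m-j}},\qquad b_0=1 .$$
This gives $b_1=3$, $b_2=65$, $b_3=182{,}271$ and $b_4=195{,}502{,}817{,}148{,}929$. Thus $\kappa_4=0.463043\ldots$, while $\delta_4<10^{-7}$. ∎

## Appendix C. Proof of Theorem 3 *(Number of closed classes)*

The inequality $T_k<M_k$ was proved in Section 2.4. Logarithms below are to base 2. By Theorem 2, $\log N_k\sim h_k$.

### C.1 The lower bound

We find many types that can be chosen independently because no composition produces them. A similar device yields many semigroups in Kleitman et al. [1976]. Define two sets of types by
$$Z=\{x_k\le y_{k-1}\ \text{ and }\ x_{k-1}<y_{k-2}\},\qquad W=\{x_k<y_{k-2}\}\subseteq Z .$$
If $(x,y)$ and $(y,z)$ have types in $Z$, then $x_k\le y_{k-1}<z_{k-2}$, so $(x,z)$ has its type in $W$. Hence every $S$ with $W\subseteq S\subseteq Z$ is transitive. All its types have $s_k=+1$, so it is a meta-DAG with finite ancestral sets.

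A type in $Z\setminus W$ has $x_k$ equal to $y_{k-2}$, equal to $y_{k-1}$, or strictly between them. The points $x_1,\dots,x_{k-1}$ and $y_1,\dots,y_{k-3}$ lie below $y_{k-2}$, in an arbitrary relative position. So $|Z\setminus W|=3D(k-1,k-3)$, which proves the first bound.

The Delannoy recurrence gives $D(n,n-1)=(D_n-D_{n-1})/2$, and then
$$D(n,n-2)=\tfrac12\,(D_n-4D_{n-1}+D_{n-2}).$$
Since $\lambda+\lambda^{-1}=6$, this is asymptotic to $D_{n-1}$. Therefore
$$3D(k-1,k-3)\sim3D_{k-2}\sim6\lambda^{-2}h_k=(102-72\sqrt2)\,h_k .$$

### C.2 The upper bound

We use two published results.

- *Shearer's inequality*, in weighted form [Chung et al., 1986]. Let $\mathcal F$ be a nonempty family of subsets of a finite set $L$. Give the sets $R\subseteq L$ weights $\omega_R\ge0$ with $\sum_{R\ni\tau}\omega_R\ge1$ for every $\tau\in L$. Then
$$\log|\mathcal F|\le\sum_R\omega_R\log|\{S\cap R:S\in\mathcal F\}| .$$
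- The number $p_r$ of partial orders on $[r]$ satisfies $\log p_r=(1+o(1))\,r^2/4$ [Kleitman and Rothschild, 1970].

Fix a chronological order $L$, and let $\mathcal F$ be the family of its marginalization-invariant subsets. Fix $r\ge3$ and put $q=\binom r2$. We cover $L$ by random sets on which the members of $\mathcal F$ behave like partial orders.

**A random sunflower.** Choose a non-identity type uniformly, and let $u\ge1$ be its number of letters $\mathsf X$. Draw $k-u$ *core* points and, for each $a\in[r]$, a further $u$ *private* points. All points are independent and uniform on $[0,1]$. Let $x^a$ consist of the core and the $a$-th set of private points.

Given $u$, the type of $(x^a,x^b)$ for $a\ne b$ is a uniform rearrangement of $\mathsf X^u\mathsf Y^u\mathsf B^{k-u}$. By the choice of $u$, it is therefore uniform over all non-identity types. Let $\tau_{ab}$ be whichever of this type and its reverse belongs to $L$. Then $\tau_{ab}$ is uniform on $L$. Put $\mathbf R=\{\tau_{ab}:a<b\}$.

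**There are few traces.** Fix a possible value $R$ of $\mathbf R$ and a configuration producing it, with its points relabeled as nodes. Each $S\in\mathcal F$ induces an acyclic digraph on $x^1,\dots,x^r$, and this digraph determines $S\cap R$.

If $x^a\to x^b\to x^c$, then $a,b,c$ are distinct, and a private node of $x^b$ lies in neither endpoint. Invariance to marginalizing that node forces $x^a\to x^c$. The digraph is thus a strict partial order, so
$$|\{S\cap R:S\in\mathcal F\}|\le p_r. \tag{4}$$

**The types rarely coincide.** Take distinct pairs $\{a,b\}$ and $\{c,d\}$, named so that $d\notin\{a,b\}$. Condition on $u$ and on all points except the private points of $x^d$. This fixes $\tau_{ab}$ and the $\lceil k/2\rceil$-th smallest point $\xi$ of $x^c$.

The number of private points of $x^d$ below $\xi$ is then $\mathrm{Binomial}(u,\xi)$. It is determined by the type of $(x^c,x^d)$, so the event $\tau_{cd}=\tau_{ab}$ confines it to at most two values.

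As $k\to\infty$, we have $\xi\to1/2$ in probability, because $x^c$ consists of $k$ independent uniform points. Also $u\to\infty$ in probability: for fixed $u_0$, only polynomially many of the exponentially many types have at most $u_0$ letters $\mathsf X$. The largest atom of the binomial law therefore tends to zero in probability. Hence $\Pr(\tau_{ab}=\tau_{cd})\to0$, and for fixed $r$,
$$\mathbb E|\mathbf R|=q-o(1). \tag{5}$$

**Applying Shearer's inequality.** Give each $R$ the weight $(h_k/q)\Pr(\mathbf R=R)$. A type $\tau\in L$ is covered with total weight $(h_k/q)\Pr(\tau\in\mathbf R)$, which is at most 1 by a union bound. Add the missing weight to the singleton $\{\tau\}$. By (5), the added weights sum to
$$h_k-\frac{h_k}{q}\,\mathbb E|\mathbf R|=o(h_k).$$
A singleton has at most two traces. So (4) and Shearer's inequality give
$$\log|\mathcal F|\le\Big(\frac{\log p_r}{q}+o(1)\Big)h_k ,$$
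uniformly in $L$.

There are only $2^{O(k\log k)}=2^{o(h_k)}$ chronological orders. By Theorem 1, it follows that
$$\limsup_{k\to\infty}\frac{\log M_k}{h_k}\le\frac{\log p_r}{\binom r2}$$
for every $r\ge3$. The right side tends to $1/2$ as $r\to\infty$. ∎

## Appendix D. Proof of Theorem 4 *(Acyclicity with several kinds of variables)*

The types on a directed cycle form a strong set. That set has no clock, since the differences $y_{c(b)}-x_{c(a)}$ sum to zero around the cycle.

Conversely, let $U$ be a strong set without a clock, and fix a kind $o$ that it mentions. Work over $\mathbb Q$. Let $V$ be the set of types of the pairs $(x,y)$ for which a nonempty $U$-walk leads from $(o,x)$ to $(o,y)$. Every walk in the digraph of kinds can be realized over $\mathbb Q$, so $V$ is nonempty. If $V$ contains the identity, then $U$ has a cycle. Otherwise it suffices to show that $V$ is balanced. Indeed, A.2 then gives a $V$-cycle (that argument also applies when $k_o=1$), and each of its arrows can be replaced by a $U$-walk.

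Suppose $s_i\le0$ throughout $V$. By the lemma in A.1, $f_w(i)\le i$ for every closed walk $w$ at $o$ in the digraph of kinds. Define
$$c(a)=\max\{f_w(i):w\text{ is a possibly empty walk from }a\text{ to }o\}.$$
Then $c(o)=i$. Also $c(a)\le k_a$, since otherwise prefixing a walk from $o$ to $a$ would give a closed walk $w$ with $f_w(i)=k_o+1$.

For an arrow $(a,x)\to(b,y)$ of type $\tau\in U$, the definition gives $f_\tau(c(b))\le c(a)$. Hence
$$y_{c(b)}\le x_{f_\tau(c(b))}\le x_{c(a)} .$$
Since $U$ has no clock, equality holds for every arrow, and so $s_i=0$ throughout $V$. Reversing the order of $\mathbb Q$ gives the same conclusion when $s_i\ge0$ throughout $V$. Thus $V$ is balanced.

To decide acyclicity, discard the types that join different strong components of the digraph of kinds. If the remaining types within some component form a nonempty set without a clock, report a cycle. Otherwise choose a clock in each such component and discard the types on which it is strict, since they lie on no cycle. Repeat until no types remain. Each round removes at least one type.

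To search for a clock, try both signs and each choice of a type required to be strict. Every constraint then says that one index is at least a nondecreasing function of another. Start with all indices equal to 1, and raise an index only when a constraint forces it. The current indices never exceed those of any solution. So after polynomially many steps we either reach a solution or exceed some $k_a$, in which case there is none.

The statement about ancestral sets follows exactly as in A.3. ∎
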